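# The Stability Threshold of Subspace HITS on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace HITS scores the $n$ pages of a collection by combining the top $k$ eigenvectors of the co-citation matrix. Ng, Zheng and Jordan gave it an eigengap-free stability guarantee for $k=n$, and ran it with $k=20$. We determine how far $k$ can be lowered. Fix a positive nondecreasing weighting of subexponential growth and a large enough degree bound, exclude isolated pages, and let tied eigenvectors share their weight. For $5\le k\le n/2$, the largest $\ell_1$ change that one link can cause in the normalized scores is $\Theta(\min\{1,n^{2/3}/k\})$. So the algorithm is stable exactly when $k/n^{2/3}\to\infty$. The upper bound is arithmetic. The lower bound is a construction in which one link makes two groups of $\Omega(\min\{k,n^{2/3}\})$ pages trade places.

## 1. INTRODUCTION

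Kleinberg's HITS algorithm [8] ranks pages by a principal eigenvector, and a few links can overturn its answer [6, 10, 14]. As a remedy, Ng, Zheng and Jordan [14] proposed Subspace HITS, which draws on $k$ eigenvectors at once. They offered two reasons to trust it. The span of the top $k$ eigenvectors is stable if the $k$-th eigengap is large. And if $k=n$ and the eigenvalues are weighted by a Lipschitz function, no eigengap is needed (their Theorem 4).

Neither reason covers a truncated run on an arbitrary graph. One might still expect truncation to do little harm. A link is a perturbation of rank at most two, so the number of eigenvalues above any cutoff changes by at most one. This suggests that at worst one eigenvector in $k$ is replaced, and that any $k\to\infty$ gives stability.

In this paper, we show that this expectation is false and find the correct threshold. Even with bounded degrees, one link can replace a constant fraction of the top $k$ eigenvectors, for $k$ as large as a constant times $n^{2/3}$. For larger $k$ it cannot, because the eigenvalues of an integer matrix cannot cluster tightly enough.

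The closest earlier results on the unstable side concern HITS itself, which is the case $k=1$ [6, 10, 14]. On the stable side, Pozza and Tudisco [15] bound the effect of a few links on scores defined by analytic matrix functions. Beckermann et al. [4] use rational approximation to treat low-rank updates of the matrix sign function, with a logarithmic dependence on the gap. We know of no earlier gap-free bound for intermediate $k$ that improves on the trivial one.

## 2. AN EXAMPLE

The mechanism is easiest to see with real weights. For small $\delta>0$, consider

$$
Z_\pm=\begin{pmatrix}\pm1&\delta&&\\ \delta&0&\delta^3&\\ &\delta^3&0&\delta^5\\ &&\delta^5&0\end{pmatrix}.
$$

The eigenvectors are close to the coordinate vectors. To leading order, the eigenvalues are the pivots of Gaussian elimination:

| eigenvector near | $e_1$ | $e_2$ | $e_3$ | $e_4$ |
|---|---|---|---|---|
| eigenvalue of $Z_+$ | $1$ | $-\delta^2$ | $\delta^4$ | $-\delta^6$ |
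| eigenvalue of $Z_-$ | $-1$ | $\delta^2$ | $-\delta^4$ | $\delta^6$ |

Both matrices have two positive eigenvalues. Yet changing one entry has moved the top eigenspace from the odd coordinates to the even ones. The same happens in a chain of any even length $m$. Chains with geometrically decaying couplings are familiar from Wilson's work on the Kondo problem [17], and the effect is a form of Anderson's orthogonality catastrophe [3].

A link graph has no small weights, so we must ask how many pages it takes to imitate this chain. The obvious substitute for a coupling $\delta^{2i}$ is a path of length proportional to $i$, which suggests $m^2$ pages in all. We will need only $O(m^{3/2})$, and our upper bound shows that no construction is smaller.

## 3. OVERVIEW OF SUBSPACE HITS

Let $A$ be the $n\times n$ zero-one link matrix and $S=A^TA$ the co-citation matrix. Write $\lambda_1\ge\dots\ge\lambda_n$ for its eigenvalues and $x_1,\dots,x_n$ for orthonormal eigenvectors. Given a nonnegative nondecreasing weighting $f$, the authority score of page $j$ is

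$$
a_j=\sum_{i=1}^k f(\lambda_i)(e_j^Tx_i)^2 .
$$

Thus $a$ is the diagonal of $f(S)P$, where $P$ projects onto the top $k$ eigenvectors.

If $\lambda_k=\lambda_{k+1}$, we let the tied eigenvectors share their weight equally. Formally, a *step* is a function that is $0$ below some cutoff, $1$ above it, and in $[0,1]$ at the cutoff. We set $P=\chi(S)$, where $\chi$ is a step with $\operatorname{tr}\chi(S)=k$. Our lower bound has no tie at the cutoff, so it does not depend on this convention.

A graph has *degree at most $d$* if all its in-degrees and out-degrees are at most $d$. Its eigenvalues then lie in $[0,d^2]$. We call $f$ *admissible* if it is also positive on $(0,\infty)$ and $\log f(\lambda)=o(\lambda)$ as $\lambda\to\infty$. The weightings $1,\lambda,\lambda^2,\lambda^3$ of [14] are admissible.

Perturbed quantities carry a tilde. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the trace norm. The trace norm of a matrix bounds the $\ell_1$ norm of its diagonal.

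## 4. ANALYSIS OF TRUNCATION

### 4.1 The threshold

**THEOREM 1.** *Let two graphs on $n$ pages have degree at most $d$, where $2\le d\le n$, and differ only in the out-links of one page. For every $k$ and every nonnegative nondecreasing $f$,*

$$
\|a-\tilde a\|_1\le\|f(S)P-f(\tilde S)\tilde P\|_*\le C_0\,f(d^2)\min\{k,\ n^{2/3}(\log d)^{1/3}\}. \tag{1}
$$

*If $\lambda_k-\lambda_{k+1}\ge\gamma$ with $0<\gamma\le1$, then also $\|P-\tilde P\|_*\le C_0\log(d/\gamma)$. Here $C_0$ is an absolute constant.*

Our main result is the matching lower bound.

**THEOREM 2.** *For each admissible $f$ there are positive constants $d_0,C,\phi$ with the following property. Let $m\ge2$ be even, $n\ge Cm^{3/2}$, and $3m/2+2\le k\le n/2$. Then there are two graphs on $n$ pages, of degree at most $d_0$ and without isolated pages, that differ in one link, and disjoint sets $V_0,V_1$ of $m$ pages each, such that*

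$$
a_v\ge0.9\phi,\quad \tilde a_v\le0.6\phi\quad(v\in V_0),\qquad
a_v\le0.6\phi,\quad \tilde a_v\ge0.9\phi\quad(v\in V_1).
$$

*Moreover $\|S-\tilde S\|_F=1$, and in both graphs the $k$-th eigengap is at least $e^{-Cm}$.*

In the spirit of Borodin et al. [6], define the *sensitivity* to be the maximum of

$$
\bigl\|\,a/\|a\|_1-\tilde a/\|\tilde a\|_1\bigr\|_1
$$

over pairs of $n$-page graphs that have degree at most $d$, have no isolated pages, and differ in one link. The algorithm is *stable* if its sensitivity tends to zero as $n\to\infty$.

**COROLLARY 3.** *Fix an admissible $f$ and $d\ge d_0$. Let $n$ be large and $5\le k\le n/2$. With constants depending on $f$ and $d$:*

*(a) The sensitivity is $\Theta(\min\{1,n^{2/3}/k\})$.*

*(b) If $f=1$ and $\gamma>0$ is below an absolute constant, the maximum of $\|a-\tilde a\|_1$ over those pairs with $\lambda_k-\lambda_{k+1}\ge\gamma$ is*

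$$
\Theta\bigl(\min\{k,\ n^{2/3},\ \log(1/\gamma)\}\bigr).
$$

*For any sequence $5\le k(n)\le n$, Subspace HITS is stable if and only if $k(n)/n^{2/3}\to\infty$.*

**Proof.** Without isolated pages, $\operatorname{tr}S\ge n/2$. So at least $n/(4d^2)$ eigenvalues are at least $1/4$, and

$$
\frac{kf(1/4)}{4d^2}\le\frac kn\operatorname{tr}f(S)\le\|a\|_1\le kf(d^2).
$$

The normalized vectors differ by at most $2\|a-\tilde a\|_1/\|a\|_1$. Theorem 1 therefore gives the upper bounds, for every $k\le n$.

For the lower bounds, take the largest $m$ that Theorem 2 permits, requiring also $e^{-Cm}\ge\gamma$ in (b). Then $\|a-\tilde a\|_1\ge0.6\phi m$, which proves (b). For (a), pair the pages of $V_0$ with those of $V_1$. In each of the $m$ pairs, the difference of normalized scores goes from at least $0.3\phi/(kf(d^2))$ to a negative value. □

The guarantee in [14] for $k=n$ is $\|a-\tilde a\|_2\le L\|S-\tilde S\|_F$, where $L$ is the Lipschitz constant of $f$. For one link in a bounded-degree graph, this is $O(1)$. Since all scores lie in $[0,f(d^2)]$, Theorems 1 and 2 show that in the setting of Corollary 3 the worst $\ell_2$ change is instead $\Theta(\min\{\sqrt k,n^{1/3}\})$.

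### 4.2 Stability with many eigenvectors

Smoothing a step at scale $e^{-w}$ makes it stable, at a cost of about $w$. What remains is to count the eigenvalues within $e^{-w}$ of the cutoff. We use the discriminant, as in Mahler's root separation bound [12]. Integrality has been used to control spectral measures in a similar way by Lück [11] and Thom [16].

**LEMMA 4.** *For two graphs as in Theorem 1 and any step $\chi$,*

$$
\|\chi(S)-\chi(\tilde S)\|_*=O\bigl(n^{2/3}(\log d)^{1/3}\bigr).
$$

**Proof.** The matrix $E=\tilde S-S$ is a difference of two positive semidefinite matrices, each of rank at most one and norm at most $d$. Hence $\operatorname{rank}E\le2$ and $\|E\|\le d$.

A subspace containing the range of $E$ is $S$-invariant if and only if it is $\tilde S$-invariant. Let $\mathcal K$ be the smallest such subspace. The two matrices agree on $\mathcal K^\perp$, so we may restrict them to $\mathcal K$. There, each eigenspace of either matrix is a projection of the range of $E$, and so has dimension at most two.

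The distinct eigenvalues $\mu_i$ of $S$ are the roots of its minimal polynomial, which is monic with integer coefficients. Its discriminant is a nonzero integer, so $\prod_{i<j}|\mu_i-\mu_j|\ge1$. If $r$ of them lie in an interval of length $e^{-w}$, where $w>0$, then $e^{-w\binom r2}(d^2)^{\binom n2}\ge1$. Therefore

$$
r\le1+n\sqrt{2(\log d)/w}. \tag{2}
$$

The same holds for $\tilde S$.

Let $\tau$ be the cutoff of $\chi$, put $y_0=e^{-w}/n$, and define

$$
\chi_0(x)=\frac12+\frac1\pi\arctan\frac{x-\tau}{y_0}
=\frac12+\frac1\pi\int_{y_0}^\infty\operatorname{Re}\frac1{x-\tau-\mathrm iy}\,dy. \tag{3}
$$

The resolvents of $S$ and $\tilde S$ at $\tau+\mathrm iy$ differ by a matrix of rank at most two and norm at most $\min\{2/y,d/y^2\}$. Splitting the integral at $y=d$ gives

$$
\|\chi_0(S)-\chi_0(\tilde S)\|_*\le\bigl(4\log(d/y_0)+2\bigr)/\pi .
$$

We have $|\chi-\chi_0|\le1/2$ everywhere, and $|\chi-\chi_0|\le1/n$ outside the interval of length $e^{-w}$ centered at $\tau$. Using (2) and the bound on multiplicities,

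$$
\|\chi(S)-\chi(\tilde S)\|_*=O\Bigl(w+\log(dn)+n\sqrt{(\log d)/w}\Bigr).
$$

Take $w=n^{2/3}(\log d)^{1/3}$. □

**Proof of Theorem 1.** Put $F=f(d^2)$, and let $\Delta$ be the bound in Lemma 4. Write $P=\chi(S)$ and $\tilde P=\tilde\chi(\tilde S)$. On the union of the two spectra, the nondecreasing function $f\chi$ is a nonnegative combination of steps with total weight at most $F$. Thus

$$
\|(f\chi)(S)-(f\chi)(\tilde S)\|_*\le F\Delta.
$$

Of any two steps, one dominates the other pointwise. Hence

$$
\|(f\chi)(\tilde S)-(f\tilde\chi)(\tilde S)\|_*\le F\,|\operatorname{tr}\chi(\tilde S)-k|\le F\|\chi(\tilde S)-\chi(S)\|_* . \tag{4}
$$

Together these give the bound $2F\Delta$. The bound $2Fk$ is immediate from the traces, and (1) follows.

Now suppose the gap is at least $\gamma$. By interlacing, $\tilde S$ has at most two eigenvalues in $(\lambda_{k+1},\lambda_k)$. We can therefore place the cutoff of $\chi$ in this interval, at distance at least $\gamma/6$ from both spectra. Use (3) with $y_0\to0$. The resolvent difference has trace norm at most $2\min\{12/\gamma,2/y,d/y^2\}$, whose integral is $O(\log(d/\gamma))$. Finish with (4) for $f=1$. □

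## 5. A GRAPH THAT ATTAINS THE BOUND

### 5.1 Hiding a chain in an integer matrix

Let $M$ be symmetric, and split it into blocks along a subspace $U$ and its orthogonal complement. The *reduction* of $M$ to $U$ at $\tau$ is the Schur complement

$$
J=M_{UU}-\tau I+M_{U\perp}R,\qquad R=(\tau I-M_{\perp\perp})^{-1}M_{\perp U}.
$$

If the reduction is a graded chain, then $M$ behaves like the example of Section 2.

**LEMMA 5.** *Suppose $J$ is tridiagonal in an orthonormal basis $u_0,\dots,u_m$ of $U$, with nonzero pivots*

$$
p_0=J_{00},\qquad p_{i+1}=J_{i+1,i+1}-J_{i,i+1}^2/p_i.
$$

*Suppose $\|R\|\le\eta\le1/2$ and $|J_{i,i+1}|\le\eta|p_i|$ for all $i<m$. Let $P$ be the spectral projector of $M$ for the eigenvalues above $\tau$. Then:*

*(i) The rank of $P$ is the number of positive pivots plus the number of eigenvalues of $M_{\perp\perp}$ above $\tau$.*

*(ii) $\|Pu_i-1\{p_i>0\}u_i\|\le9\eta$ for every $i$.*

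*(iii) $\|(M-\tau I)^{-1}\|\le5/\min_i|p_i|+\|(M_{\perp\perp}-\tau I)^{-1}\|$.*

**Proof.** Write $J=L\operatorname{diag}(p)L^T$, where $L$ is unit lower bidiagonal with $L_{i+1,i}=J_{i,i+1}/p_i$. Then $\|L-I\|\le\eta$, $\|L^{-1}-I\|\le2\eta$ and $\|L^{-1}\|\le2$. The matrix $M-\tau I$ is congruent to $J\oplus(M_{\perp\perp}-\tau I)$, which gives (i). Part (iii) follows from

$$
(M-\tau I)^{-1}=\binom IR J^{-1}\binom IR^{T}+\bigl(0\oplus(M_{\perp\perp}-\tau I)^{-1}\bigr).
$$

For (ii), put $\xi=L^{-T}u_i$ and $\psi=\xi+R\xi$. Then $\|\psi-u_i\|\le4\eta$ and $(M-\tau I)\psi=J\xi=p_iLu_i$. Hence

$$
\|\psi-(M-\tau I)\psi/p_i\|\le5\eta .
$$

If an eigenvalue $\lambda$ satisfies $(\lambda-\tau)/p_i\le0$, then $1-(\lambda-\tau)/p_i\ge1$. So the component of $\psi$ on these eigenvalues has norm at most $5\eta$, and that of $u_i$ has norm at most $9\eta$. □

From now on, $h$ is a sufficiently large fixed power of two, and $K=h^2$. Constants in $O(1/h)$ do not depend on $h$; other constants may. The next lemma produces couplings as small as $K^{-D^2}$ using only $O(D)$ coordinates each.

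**LEMMA 6.** *For every sufficiently large integer $D$ there are $\tau\in(K-1,K)$ and $t\in[K^{-3D^2},K^{-D}]$ with the following property. Let $m\ge2$, and let $Z$ be a symmetric tridiagonal matrix, indexed by $0,\dots,m$, whose nonzero entries have absolute values in $[K^{-D^2},1]$. Then there is a symmetric integer matrix $B=K\Pi+W$ of order $O(mD)$ such that:*

*(i) $\Pi$ is the projection onto $m+1$ of the coordinates, called sites.*

*(ii) Every row of $W$ has absolute sum at most $6h$.*

*(iii) The reduction $J$ of $B$ to the sites at $\tau$ is tridiagonal, and*

$$
|J_{ij}/t-Z_{ij}|\le K^{-D}\bigl(|Z_{ij}|+K^{-D^2}\bigr). \tag{5}
$$

The proof is in the Appendix, but the idea is short. We build a triangle whose two routes cancel exactly at the spectral value $K$. A path of length $D$ moves the cutoff to within about $K^{-D}$ of $K$. Each triangle then attenuates by about $K^{-D}$, so $D$ triangles in series attenuate by about $K^{-D^2}$. Raising an already small number to a high power is the idea behind Mignotte's polynomials with close roots [13], which Abrams et al. [1] used to obtain integer matrices with two close eigenvalues.

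We need much more than one close pair. The couplings must take $D^2$ prescribed magnitudes, and adjusting them must not disturb the diagonal of $J$, which needs the same precision. We make the fine adjustments with orthogonal matrices, which leave the diagonal contributions exactly unchanged.

### 5.2 Proof of Theorem 2

**The matrix.** Let $D$ be the larger of $\lceil\sqrt m\rceil$ and a sufficiently large constant. Apply Lemma 6 to

$$
Z_{00}=\tfrac12,\qquad Z_{11}=K^{-1},\qquad Z_{ii}=0\ \ (i\ge2),\qquad Z_{i,i+1}=K^{-i-1/2}.
$$

We remove negative entries by a two-fold lift, as in [5]. Split $W=W^+-W^-$ into its entrywise positive and negative parts, and set

$$
M=\begin{pmatrix}W^++\frac{3K}2\Pi&W^-+\frac K2\Pi\\[2pt] W^-+\frac K2\Pi&W^++\frac{3K}2\Pi\end{pmatrix}.
$$

This nonnegative integer matrix preserves the symmetric vectors $(x,x)$. On the antisymmetric vectors $(x,-x)$ it acts as $B$. Site $i$ has two copies $i^+$ and $i^-$. Put

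$$
u_i=\frac{e_{i^+}-e_{i^-}}{\sqrt2},\qquad s_i=\frac{e_{i^+}+e_{i^-}}{\sqrt2},\qquad \tilde M=M+e_{0^+}e_{0^+}^T,
$$

and let $U$ be the span of the $u_i$.

Both $M$ and $\tilde M$ are within $7h$, in operator norm, of the matrix that acts as $K$ on the $u_i$, as $2K$ on the $s_i$, and as $0$ on the other coordinates. For both matrices, then, the block on $U^\perp$ has exactly $m+1$ eigenvalues above $\tau$, and none within $K/2$ of $\tau$. In both cases $\|R\|\le14/h$.

The reduction of $M$ to $U$ is the matrix $J$ of Lemma 6. The perturbation is $\frac12(u_0+s_0)(u_0+s_0)^T$, so within $U^\perp$ the symmetric and antisymmetric vectors remain uncoupled. The reduction $\tilde J$ therefore differs from $J$ in one entry only:

$$
\tilde J_{00}-J_{00}=\tfrac12+\tfrac14s_0^T(\tau I-\tilde M_{\perp\perp})^{-1}s_0\ge\tfrac14 .
$$

**The pivots.** Put $\rho_i=K^ip_i/t$. By (5) and $m\le D^2$, the pivots of both reductions satisfy

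$$
\rho_{i+1}=1\{i=0\}-\frac{1+O(K^{-D})}{\rho_i}+O(K^{-D}).
$$

The starting values are $\rho_0=\frac12+O(K^{-D})$ and $\tilde\rho_0\ge1/(4t)\ge K^D/4$. Thus

$$
\rho_1=-1+O(K^{-D}),\qquad \tilde\rho_1=1+O(K^{-D}).
$$

While $|\rho_i|\in[\frac12,2]$, each later step reverses the sign and increases $\bigl|\log|\rho_i|\bigr|$ by at most $O(K^{-D})$. Since $mK^{-D}\le D^2K^{-D}$ is small, induction shows that for $1\le i\le m$,

$$
|\rho_i|,|\tilde\rho_i|\in[\tfrac12,2],\qquad \operatorname{sign}p_i=(-1)^i,\qquad\operatorname{sign}\tilde p_i=(-1)^{i+1}.
$$

In both reductions, $|J_{i,i+1}/p_i|\le3/h$ for $0\le i<m$, and exactly $m/2+1$ pivots are positive.

**The projectors.** Apply Lemma 5 with $\eta=14/h$. By (i), each of $M$ and $\tilde M$ has exactly

$$
k_0=3m/2+2
$$

eigenvalues above $\tau$. Every pivot has absolute value at least $K^{-4D^2}/3$. So by (iii), both spectra stay at distance at least $K^{-4D^2}/16=e^{-O(m)}$ from $\tau$.

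For either matrix, $\|(M-2KI)s_i\|\le7h$ and $2K-\tau\ge K$, so $\|Ps_i-s_i\|\le7/h$. Combining this with (ii) and $e_{i^\pm}=(s_i\pm u_i)/\sqrt2$ gives

$$
P_{i^\pm i^\pm}=\tfrac12+\tfrac12\,1\{p_i>0\}+O(1/h). \tag{6}
$$

We take $h$ large enough that the error is at most $0.01$. Among sites $1,\dots,m$, let $V_0$ consist of the copies of the even ones and $V_1$ of the copies of the odd ones.

**The links.** Since $f$ grows subexponentially, there is an integer $\Lambda\ge K$ with $f(\Lambda+3K)\le1.1f(\Lambda)$. Put $\phi=f(\Lambda)$.

Create one authority page for each coordinate of $M$. For each pair of distinct authorities $v,w$, create $M_{vw}$ hubs that link to exactly $v$ and $w$. This gives each authority at most $6h+K/2\le\Lambda$ in-links. Then add hubs that link only to $v$ until its in-degree is $\Lambda+M_{vv}$. The co-citation matrix is now $\Lambda I+M$ on the authorities and zero elsewhere. There are $O(mD)=O(m^{3/2})$ pages, with a constant depending on $f$.

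For the perturbation, add a link from $0^-$ to $0^+$. Page $0^-$ has no other out-links, so this replaces $M$ by $\tilde M$, and $\|S-\tilde S\|_F=1$.

In either graph, the eigenvalues above $\Lambda+\tau$ lie in $[\Lambda,\Lambda+3K]$. With $k_0$ eigenvectors, the score of authority $v$ therefore lies between $\phi P_{vv}$ and $1.1\phi P_{vv}$. By (6), the scores on $V_0$ and $V_1$ are as claimed.

**Padding.** It remains to reach the given $k$ and $n$. Fix a prime $q\ge\Lambda+3K$. Take as a link matrix the incidence matrix of the projective plane of order $q$, with its rows ordered so that the diagonal is zero. This component has $q^2+q+1$ pages and degree $q+1$, and all its co-citation eigenvalues are at least $q$.

Add $\lfloor(k-k_0)/(q^2+q+1)\rfloor$ such components. Then add a bounded number of stars, each with $q$ hubs citing one page, until exactly $k$ eigenvalues exceed $\Lambda+\tau$. This uses at most $n/2+O(1)$ further pages. If $C$ is large, at least three pages remain, and we join them in a directed cycle.

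All the new eigenvalues are at distance at least $1$ from the cutoff. The scores on $V_0\cup V_1$ and the bound on the gap are thus unchanged. Take $d_0=q+1$. □

## 6. LSI AND LOW-RANK UPDATES

As noted in [14], if $A$ records which words occur in which documents, the top $k$ eigenvectors of $A^TA$ span the space used by Latent Semantic Indexing (LSI). Our perturbation then adds a single one-word document. With $f=1$,

$$
\|a-\tilde a\|_2^2\le\|P-\tilde P\|_F^2\le\|P-\tilde P\|_* .
$$

So, in the setting of Corollary 3, the largest squared distance that one document can move the LSI space is $\Theta(\min\{k,n^{2/3}\})$.

This squared distance is the *recourse* studied by Woodruff and Zhou [18]. Their introduction states that the optimal rank-$k$ subspace changes by only a constant amount when one entry or row is changed. Theorem 2 shows that such a statement requires further hypotheses, even for sparse zero-one matrices whose optimal subspace is unique. Theorem 1 gives a bound that needs no eigengap.

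## 7. SUMMARY

We asked how many eigenvectors Subspace HITS must keep in order to be stable without an eigengap. For admissible weightings and any large enough fixed degree bound, the threshold is $n^{2/3}$. At or below it, one link can move a constant fraction of all authority. Above it, integrality of the co-citation matrix limits that fraction to $O(n^{2/3}/k)$.

These are worst-case results about exact eigenvectors. Our examples have an eigengap that is exponentially small in the number of pages that trade places, and Theorem 1 shows that this is unavoidable for $f=1$. The degree bound $d_0$ is a large constant that we have not optimized. We do not know the threshold for small degrees, or whether the factor $(\log d)^{1/3}$ in (1) is needed when the degrees grow.

## Appendix: Proof of Lemma 6

We first record how to obtain a dyadic number as an entry of a short product of orthogonal matrices. The argument comes from quantum circuit synthesis: see [9] for the use of four squares and [2] for the halving step.

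**LEMMA 7.** *For integers $\ell\ge1$ and $|j|\le2^\ell$, there are orthogonal $5\times5$ matrices $Q_1,\dots,Q_\ell$, with each $2Q_i$ integral, such that $(Q_\ell\cdots Q_1)_{11}=j/2^\ell$.*

**Proof.** By Lagrange's four-square theorem, there is $v\in\mathbb Z^5$ with $v_1=j$ and $\|v\|^2=4^\ell$. Reducing modulo 4 shows that $v$ has zero or four odd coordinates. In the second case, change signs so that those four are $1$ modulo 4, and apply to them one half of the $4\times4$ Sylvester–Hadamard matrix. All coordinates are then even.

So an orthogonal matrix with entries in $\frac12\mathbb Z$ takes $v$ to twice an integer vector of squared norm $4^{\ell-1}$. After $\ell$ such steps, with a signed permutation absorbed into the last, we reach $2^\ell e_1$. Transposing the product gives $Q_\ell\cdots Q_1e_1=v/2^\ell$. □

**Proof of Lemma 6.** We describe $B$ as a weighted graph in which gadgets with disjoint interiors are attached to the sites. Their contributions to the reduction add. Throughout, $x\in[K-1,K]$ is the spectral parameter, and

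$$
\epsilon=1-K/x,\qquad 2^\ell=K^{2D+4}.
$$

In particular, $\ell=O(D)$.

**Step 1: Cables.** A *triangle* from $v$ to $v'$ consists of an edge $vv'$ of weight $1$ and a new apex, joined to $v$ with weight $h$ and to $v'$ with weight $-h$. Eliminating the apex at $x$ leaves an edge of weight $\epsilon$, and adds $1-\epsilon$ to the diagonal at each end.

A *cable of length $b\ge2$* joins a left terminal to a right terminal. It consists of one triangle, then $\ell$ edges of weight $2$, then $b$ triangles, all in series. Its interior vertices have diagonal entries zero.

After the apexes are eliminated, the interior is a tridiagonal matrix $Y$ of order $N=\ell+b$. Its off-diagonal entries are $\ell$ copies of $2$ followed by $b-1$ copies of $\epsilon$, and $\|Y\|\le7$. So $xI-Y$ and all its principal submatrices have their spectra in $[K/2,2K]$.

Put $\Gamma=(xI-Y)^{-1}$. The cable contributes $\alpha_b$ and $\beta_b$ to the diagonal at its two terminals, and a coupling $t_b$ between them, where

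$$
\alpha_b=1-\epsilon+\epsilon^2\Gamma_{11},\qquad
\beta_b=1-\epsilon+\epsilon^2\Gamma_{NN},\qquad
t_b=\epsilon^2\Gamma_{1N}=\frac{2^\ell\epsilon^{b+1}}{\det(xI-Y)}. \tag{7}
$$

The matrix $Y$ for length $b$ is a leading principal submatrix of the one for length $b+1$. The ratio of successive determinants therefore lies in $[K/2,2K]$, and for $\epsilon\ne0$,

$$
|\epsilon|/(2K)\le|t_{b+1}/t_b|\le|\epsilon|. \tag{8}
$$

The diagonal contributions depend very weakly on the length:

$$
|\alpha_b-\alpha_{b'}|,\ |\beta_b-\beta_{b'}|\le|\epsilon|^{2b}\qquad(b'\ge b). \tag{9}
$$

To see this, expand $\Gamma_{11}=g_1$ as a continued fraction,

$$
g_N=(x-Y_{NN})^{-1},\qquad g_i=(x-Y_{ii}-Y_{i,i+1}^2g_{i+1})^{-1}.
$$

Each $g_i$ is a diagonal entry of the inverse of a principal submatrix of $xI-Y$, so $0<g_i\le2/K$. Where two cables share $Y_{ii}$ and $Y_{i,i+1}$,

$$
g_i-g_i'=g_ig_i'Y_{i,i+1}^2\,(g_{i+1}-g_{i+1}').
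$$

The multiplier is at most $1$ at an edge of weight $2$, and at most $\epsilon^2$ at an edge of weight $\epsilon$. Read from either end, the two interiors agree until $b-1$ edges of weight $\epsilon$ have been crossed. With the factor $\epsilon^2$ in (7), this proves (9).

**Step 2: Twisted cables.** Take five copies of the interior of a cable, and attach the terminals to the first copy only. Replace the five copies of the $i$-th edge of weight $2$ by the block $2Q_i$ from Lemma 7, with rows indexed by the right endpoints.

As in Feynman's clock construction [7], a change of basis undoes the twist. Use the basis given by $Q_i\cdots Q_1$ just after the $i$-th such edge, and by $Q_\ell\cdots Q_1$ at all later vertices. The interior becomes five separate copies again. The left terminal is attached along the unit vector $e_1$, and the right terminal along the unit vector $(Q_\ell\cdots Q_1)^Te_1$.

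The diagonal contributions are therefore still exactly $\alpha_b$ and $\beta_b$, while the coupling becomes

$$
t_b\,j/2^\ell, \tag{10}
$$

for any integer $|j|\le2^\ell$ that we choose.

**Step 3: The cutoff.** Give each site the diagonal entry $K-5$. Attach to it a *tail*, a path of $D$ new vertices with diagonal entries $-1$, in which every edge, including the edge to the site, has weight $h$. The tail contributes $\sigma_D(x)$ to the diagonal, where

$$
\sigma_0=0,\qquad \sigma_{i+1}=K/(x+1-\sigma_i).
$$

At $x=K$ this recursion reads $(1-\sigma_{i+1})^{-1}=1+K(1-\sigma_i)^{-1}$. Hence

$$
\theta:=1-\sigma_D(K)=(1+K+\dots+K^D)^{-1}\in[K^{-D}/2,\ K^{-D}].
$$

Every site will be a left terminal twice and a right terminal twice. Accordingly, define

$$
H(x)=K-5-x+\sigma_D(x)+2\alpha_{2D}(x)+2\beta_{2D}(x).
$$

At $x=K$ we have $\epsilon=0$, so $H(K)=-\theta$.

Each of $\sigma_D,\alpha_{2D},\beta_{2D}$ has the form $c^T(xI-X)^{-1}c$, where $X$ is the interior of the gadget before any elimination and $\|c\|,\|X\|\le6h$. Its derivative is $-\|(xI-X)^{-1}c\|^2\in[-144/K,0]$. Thus $-2\le H'\le-1$, and $H$ has a root $\tau$ with $\theta/2\le K-\tau\le\theta$.

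From now on $x=\tau$, so that

$$
K^{-D-2}\le|\epsilon|\le K^{-D}. \tag{11}
$$

Put $t=|t_{2D}|$. By (7),

$$
|\epsilon|^{2D+1}(2K)^{-\ell-2D}\le t\le|\epsilon|.
$$

For large $D$, this gives $K^{-3D^2}\le t\le K^{-D}$ and

$$
4|\epsilon|^{4D}/t\le K^{-2D^2+O(D)}\le K^{-D^2-D}. \tag{12}
$$

**Step 4: Tuning.** Let $z$ be a desired coupling with $K^{-D^2}t/2\le|z|\le t$. By (8) and (11), the ratios $|t_{b+1}/t_b|$ lie in $[K^{-D-4},K^{-D}]$. Take the largest $b\ge2D$ with $|t_b|\ge|z|$. Then $b\le3D$ and $|t_b|\le K^{D+4}|z|$. A suitable $j$ in (10) therefore realizes $z$ with error at most

$$
2^{-\ell}|t_b|\le K^{-D}|z|.
$$

The coupling $z=0$ is realized exactly by $b=2D$ and $j=0$.

**Step 5: Assembly.** Run a twisted cable from site $i$ to site $i+1$, tuned to $tZ_{i,i+1}$, for each $i<m$. Run one from site $m$ to site $0$, tuned to zero. Finally, run one from each site $i$ to itself, tuned to $tZ_{ii}/2$. Such a loop contributes $\alpha_b+\beta_b$ plus twice its coupling to the diagonal.

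The reduction $J$ is tridiagonal, and its off-diagonal entries satisfy (5) by Step 4. Each site has two left ends and two right ends, all of cables of length at least $2D$. By (9), $J_{ii}$ equals $H(\tau)=0$ plus twice the loop coupling, up to an error of at most $4|\epsilon|^{4D}$. With (12), this gives (5) on the diagonal.

Each gadget has $O(D)$ vertices, so $B$ has order $O(mD)$. In $W=B-K\Pi$, the row of a site has absolute sum $5+4(1+h)+h\le6h$. The rows and columns of each $2Q_i$ have absolute sum at most $4$, so all other rows of $W$ have smaller absolute sum. □
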